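# How many randomizations does the Fisher randomization test need? Optimal rates for symmetric effect increasing statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals from the Fisher randomization test (FRT) are read off a $p$-value function, which is usually approximated from $K$ random assignments. For effect increasing statistics, Luo, Dasgupta, Xie and Liu bounded the uniform error of this approximation by a multiple of $K^{-1/2}$, whatever the number of units $N$. This paper determines how far that bound can be improved. We consider a balanced completely randomized design and a symmetric effect increasing statistic available as a black box, and we count only the assignments at which it is evaluated. For large $N$ and fixed $\gamma\in(0,1/2)$ we prove three worst-case results. (i) If $N^\gamma\le K\le \exp(N^{1-\gamma})$, the smallest expected uniform error of any adaptive randomized procedure has exact order $K^{-1/2}(\log N\,\log\log K)^{1/2}(\log K)^{-3/4}$. (ii) The order $K^{-1/2}$ stops being optimal at $\log K=(\log N)^{1/2+o(1)}$. (iii) If $2\le K\le\exp(N^{1-\gamma})$, the smallest error of a deterministic procedure has exact order $\min\{1,\log N/\sqrt{\log K}\}$. Thus $N^{\Theta(\log N)}$ assignments are necessary and sufficient to guarantee a small fixed error with certainty.

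## 1 Introduction

The Fisher randomization test (FRT) can be run with any statistic that the analyst is able to compute. Testing each hypothesis of a constant treatment effect $\theta$ gives a $p$-value function, and inverting it gives confidence intervals. Luo et al. (2020) studied this function as a confidence distribution. Their Theorem 1 shows that it is monotone when the statistic is *effect increasing* (EI), a property used by Caughey et al. (2017, 2021), who take the term from Rosenbaum (2002). Their Theorem 2 shows that the average $\hat p_K$ over $K$ independent random assignments then satisfies

$$P\Big(\sup_\theta|\hat p_K(\theta)-p(\theta)|>\epsilon\Big)\le 4e^{-K\epsilon^2/8}. \tag{1}$$

The inequality of Massart (1990) replaces the right side by $2e^{-2K\epsilon^2}$. With either bound, accuracy $\epsilon$ calls for order $\epsilon^{-2}$ assignments, and Luo et al. point out that this cost can be prohibitive.

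Three questions remain. The first is whether another procedure can do better. Faster methods exist for statistics of a known linear form (Pagano and Tritchler, 1983; Mehta et al., 1988). Other work gives valid tests and intervals from few assignments (Koning and Hemerik, 2024; Glazer and Stark, 2024), without aiming to recover the exact $p$-value function. We know of no improvement in order on (1) for general symmetric EI statistics, and of no lower bound that covers all procedures.

The second question concerns the number of units $N$. It does not appear in (1), and one would like to know whether it is equally irrelevant to the best procedure.

The third is whether simulation is needed at all. For monotone functions on $[0,1]^d$, Papageorgiou (1993) found the optimal integration rates at fixed $d$, and Hinrichs et al. (2011) showed that deterministic methods need exponentially many evaluations in $d$. This might suggest that a sure guarantee for the FRT costs exponentially many assignments in $N$.

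We address these questions for the balanced completely randomized design. Our starting point is that an EI statistic which ignores the labels of the units is also monotone in the *assignment*, for a suitable partial order. The paper makes the following contributions. (i) It finds the minimax error of randomized procedures, up to constants, for budgets from $N^\gamma$ to $\exp(N^{1-\gamma})$. Ordinary Monte Carlo is suboptimal there, but only by logarithmic factors. (ii) It locates the budget at which ordinary Monte Carlo stops being optimal, up to powers of $\log\log N$ in $\log K$. In particular, no bound free of $N$ improves the order of (1). (iii) It finds the minimax error of deterministic procedures for budgets up to $\exp(N^{1-\gamma})$. Their cost at a small fixed accuracy is quasi-polynomial in $N$.

Section 2 sets up the problem. Section 3 describes the partial order and the example behind all the lower bounds. Sections 4 and 5 treat randomized and deterministic procedures, and Section 6 discusses what is left open. Proofs are in the supplementary materials.

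## 2 Fundamentals

### 2.1 The $p$-value function in the potential outcomes model

There are $N=2n\ge4$ units. The assignment $W$ is uniform on $\mathcal W=\{w\in\{0,1\}^N:\sum_i w_i=n\}$, and the data are $D^{\rm obs}=(Y^{\rm obs},W^{\rm obs})$. If every unit has treatment effect $\theta$, the potential outcomes of unit $i$ are $y_i(\theta)=Y_i^{\rm obs}-\theta W_i^{\rm obs}$ under control and $y_i(\theta)+\theta$ under treatment.

**Definition 1 (Symmetric EI statistic).** Let $u,v\in\mathbb R^n$ list the treated and the control outcomes. A statistic $T(u,v)$ is *symmetric* if permuting the entries of $u$, or those of $v$, leaves it unchanged. It is *EI* if it is non-decreasing in $u$ and non-increasing in $v$. The class of statistics with both properties is denoted by $\mathcal T$.

The class contains differences of means, trimmed means and quantiles, the Wilcoxon statistic, the one-sided Kolmogorov–Smirnov statistic, and every non-decreasing function of several of these.

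Let $T_\theta(w)$ be the value of $T$ under assignment $w$ when outcomes are imputed with effect $\theta$, and let $T^{\rm obs}$ be its observed value. Put

$$f_\theta(w)=\mathbb 1\{T_\theta(w)\ge T^{\rm obs}\},\qquad p(\theta)=Ef_\theta(W).$$

This $p$ is the function $p^{L+}$ of Luo et al. As they observed, EI makes $f_\theta(w)$ non-decreasing in $\theta$.

### 2.2 Procedures with a fixed budget

**Definition 2 (Procedure and minimax error).** A procedure with budget $K$ is given $D^{\rm obs}$ and $T^{\rm obs}$. It selects at most $K$ assignments, possibly at random and in the light of earlier answers. For each selected $w$ it is told the whole curve $\theta\mapsto T_\theta(w)$. It then reports a function $\hat p$. Define

$$e^{\rm ran}(N,K)=\inf_{\text{procedures}}\ \sup_{D^{\rm obs},\,T\in\mathcal T}E\sup_{\theta\in\mathbb R}|\hat p(\theta)-p(\theta)|,$$

and define $e^{\rm det}(N,K)$ by restricting the infimum to deterministic procedures.

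The budget counts assignments just as $K$ does in (1). Computations that do not involve $T$ are free. Importance sampling, stratification, quasi-Monte Carlo and Markov chain methods all fall under the definition. Massart's inequality gives $e^{\rm ran}(N,K)\le\sqrt{\pi/(2K)}$.

Throughout, $L=\log N$ and $\|f\|^2=Ef(W)^2$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants. Constants depend on $\gamma$ in results that mention $\gamma$, and are absolute otherwise.

## 3 Connecting the FRT to lattice paths through the EI property

Identify $w$ with the path $S_t(w)=w_1+\dots+w_t$. Write $w\preceq w'$ if $S_t(w)\ge S_t(w')$ for every $t$, so that $w'$ treats units with larger labels. This order is classical in the theory of rank tests (Savage, 1964). Call $f:\mathcal W\to\{0,1\}$ *increasing* if $w\preceq w'$ implies $f(w)\le f(w')$.

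**Proposition 1.** *Let $T\in\mathcal T$, fix $\theta$, and label the units so that $y_1(\theta)\le\dots\le y_N(\theta)$. Then $f_\theta$ is increasing.*

The labeling is determined by the data and $\theta$, so a procedure can use it without knowing $T$. The next result shows that all increasing functions lie near one small linear space. For $k\ge1$ let

$$\delta(k)=\begin{cases}\sqrt L\,\log(eL/k)/k,&k\le L,\\ L/k^{3/2},&k\ge L.\end{cases}$$

**Proposition 2.** *There is an absolute constant $C_0\ge1$ such that, for every $N$ and $k\ge1$, some linear space $V_k$ of functions on $\mathcal W$ has dimension at most $e^{C_0k}$ and satisfies*

$$\min_{\phi\in V_k}\|f-\phi\|^2\le C_0\,\delta(k)\quad\text{for every increasing }f.$$

In the other direction, an EI statistic can encode a nearly arbitrary monotone function of the first part of the path.

**Example 1.** Let $m=\lfloor n/2\rfloor$ and take the following data.

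| Units | $W_i^{\rm obs}$ | $Y_i^{\rm obs}$ |
|---|---|---|
| $1\le i\le m$ | 1 | $i-m-1$ |
| $m<i\le n$ | 1 | $1$ |
| $n<i\le N$ | 0 | $0$ |

For $u\in\mathbb R^n$, let $r(u)$ be its $(n-m)$th largest entry and let $s_t(u)=\#\{i:u_i\le t-m-1\}$. Given any $G:\mathbb Z^m\to(0,1)$ that is non-decreasing in each coordinate, set

$$T^G(u,v)=\mathbb 1\{r(u)\ge G(s_1(u),\dots,s_m(u))\}.$$

Since $r$ is non-decreasing in $u$ and each $s_t$ is non-increasing, $T^G\in\mathcal T$. Its observed value is 1.

Let $\mathcal W_0$ be the set of assignments that treat all of the units $m+1,\dots,n$. It has probability at most $2^{-n/2}$, and on it $T^G_\theta(w)=1$ for all $\theta$. For every other $w$,

$$T^G_\theta(w)=\mathbb 1\{\theta\ge G(S_1(w),\dots,S_m(w))\}\quad\text{for all }\theta\in\mathbb R. \tag{2}$$

Indeed, the last $n$ units have treated outcome $\theta$. Hence $r(u)\le0$ if $\theta\le0$, $r(u)=\theta$ if $0<\theta<1$, and $r(u)\ge1$ if $\theta\ge1$. Also $s_t(u)=S_t(w)$ whenever $\theta>0$.

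By (2), the whole curve at an assignment discloses at most one value of $G$. The curves are non-decreasing and right continuous, so they meet the assumptions under which (1) was proved.

## 4 Randomized approximation of the $p$-value function

### 4.1 An algorithm with smaller worst-case error

The algorithm uses the same independent uniform draws as $\hat p_K$. It fits a predictor of $f_\theta$ by estimating orthogonal coefficients, as in Linial et al. (1993), and then uses the predictor as a control variate.

Put $\delta=\min\{1,\delta(\log K)\}$ and $k=(\log K)/(4C_0)$. Divide the draws into three samples of size $K'=\lfloor K/3\rfloor$.

1. Compute the ordinary estimate $\tilde p$ from the first sample. Partition $\mathbb R$ into the non-empty intervals $\Theta_j=\{\theta:\lfloor\tilde p(\theta)/\delta\rfloor=j\}$, and pick $\theta_j\in\Theta_j$.
2. For each $j$, label the units as in Proposition 1 at $\theta_j$ and take an orthonormal basis of $V_k$. Estimate the coefficients of $f_{\theta_j}$ by averages over the second sample. Call the resulting function $\tilde f_j$, and let $h_j=\mathbb 1\{\tilde f_j\ge1/2\}$.
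3. With $W^1,\dots,W^{K'}$ the third sample, report the following value, truncated to $[0,1]$:

$$\hat p(\theta)=Eh_j(W)+\frac1{K'}\sum_{i=1}^{K'}\{f_\theta(W^i)-h_j(W^i)\},\qquad\theta\in\Theta_j.$$

**Proposition 3.** *If $K$ exceeds an absolute constant, then for every $N$, every data set and every $T\in\mathcal T$,*

$$E\sup_\theta|\hat p(\theta)-p(\theta)|\le C\sqrt{\delta\log(e/\delta)/K}.$$

### 4.2 The limit of possible improvement

**Theorem 1.** *Fix $\gamma\in(0,1/2)$. For all sufficiently large even $N$ and all $K$ with $N^\gamma\le K\le\exp(N^{1-\gamma})$,*

$$e^{\rm ran}(N,K)\asymp\sqrt{\frac{\log N\,\log\log K}{K(\log K)^{3/2}}}.$$

**Theorem 2.**

*(a) There is an absolute $c>0$ such that $e^{\rm ran}(N,K)\ge c/\sqrt K$ whenever $N$ is sufficiently large and $0\le\log K\le c\sqrt{\log N/\log\log N}$.*

*(b) If $N\to\infty$ and $\log K/(\sqrt{\log N}\,\log\log N)\to\infty$, then $\sqrt K\,e^{\rm ran}(N,K)\to0$.*

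**Implications of Theorems 1 and 2**

1. For $\exp(-N^{1-\gamma})\le\epsilon\le N^{-\gamma}$, the smallest budget with worst-case expected error at most $\epsilon$ has order
$$\frac1{\epsilon^2}\cdot\frac{\log N\,\log\log(1/\epsilon)}{\{\log(1/\epsilon)\}^{3/2}}.$$
This follows by applying Theorem 1 with $\gamma/2$.

2. In the range of Theorem 1, independent uniform draws already attain the optimal order. Choosing assignments adaptively improves the worst case by at most a constant factor.

3. By Theorem 2(a), $\sup_Ne^{\rm ran}(N,K)\asymp K^{-1/2}$. So (1) has the best order available to any procedure whose guarantee is free of $N$.

## 5 Deterministic approximation of the $p$-value function

**Theorem 3.** *Fix $\gamma\in(0,1/2)$. For all sufficiently large even $N$ and all $K$ with $2\le K\le\exp(N^{1-\gamma})$,*

$$e^{\rm det}(N,K)\asymp\min\Big\{1,\frac{\log N}{\sqrt{\log K}}\Big\}.$$

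Thus for $N^{-1/2+\gamma}\le\epsilon\le c$, the smallest deterministic budget with error at most $\epsilon$ satisfies $\log K\asymp\epsilon^{-2}(\log N)^2$.

**Remark 1.** The upper bound comes from one weighted list of paths, which depends only on $N$ and $K$. Applied to the ranks of the imputed outcomes, it works for every data set, every $\theta$ and every $T\in\mathcal T$. The lower bound holds even if $p$ is wanted at a single $\theta$.

**Remark 2.** If the error is surely at most $\epsilon$, then $\{\theta:\hat p(\theta)>\alpha-\epsilon\}$ contains the exact confidence set $\{\theta:p(\theta)>\alpha\}$ and lies within $\{\theta:p(\theta)>\alpha-2\epsilon\}$. It covers a constant effect with probability at least $1-\alpha$ and does not depend on a random seed.

## 6 Discussion and future directions

The EI property, which makes the $p$-value function monotone, also lowers the cost of approximating it when the statistic is symmetric. The proofs explain the role of $\log N$. Near its two ends the path fluctuates on about $\log N$ weakly dependent scales, and a statistic that is sensitive to extreme outcomes can use all of them.

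Our results count evaluations of the statistic only. We have not optimized constants or running time, and we do not claim a practical gain at common sample sizes. The statistics in Example 1 are artificial, and a particular statistic of known form can be much easier.

Several problems remain. First, the exact order of $e^{\rm ran}$ is not determined between the ranges of Theorem 2(a) and Theorem 1, nor for budgets close to full enumeration. Second, adaptive sampling may help when only one value of $\theta$ is of interest. Third, blocked and rerandomized designs have different distributions of paths and need their own analysis.

## Supplementary materials: proofs of results

Let $P_0$ and $E_0$ refer to independent fair bits in place of $W$. We have $\binom\ell j\le2^\ell/\sqrt\ell$ and $\binom{2n}n\ge4^n/(2\sqrt n)$. Any $n$ coordinates of $W$ therefore take a given value with probability at most $2\cdot2^{-n}$, so

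$$E\phi\le2E_0\phi\quad\text{if }\phi\ge0\text{ depends on at most }n\text{ coordinates.} \tag{3}$$

### Proof of Proposition 1

If $w\preceq w'$, the $j$th smallest treated label under $w'$ is at least that under $w$, for every $j$. The reverse holds for control labels. So the sorted treated outcomes weakly increase and the sorted control outcomes weakly decrease. Symmetry and EI give $T_\theta(w)\le T_\theta(w')$. ∎

### Proof of Proposition 2

We generate $W$ from independent variables by the dyadic quantile scheme of Komlós et al. (1975), and then bound the tail of an orthogonal expansion by influences. The second idea is due to Bshouty and Tamon (1996), and Kunsch (2018) adapted it to Haar expansions. The additional ingredient is Lemma 1.

Split $\{1,\dots,N\}$ recursively. Each interval $I$ with $|I|\ge2$, called a *node*, has a left part $I^-$ and a right part $I^+$ whose sizes differ by at most one. At most $3L$ depths contain nodes. At such a depth $d$ there are $2^d$ intervals, with sizes in $[\ell_d/2,2\ell_d]$, where $\ell_d=N/2^d$. Let $\rho(I)\ge1$ be the position of $I$ among them, counted from the nearer end, and put $g(I)=\lfloor\log_2\rho(I)\rfloor$. At most $6L2^g$ nodes have $g(I)=g$.

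Give the nodes independent standard logistic variables $Z_I$. The root holds $n$ treated units. If $I$ holds $s$ of them, the number $X_I$ sent to $I^+$ is the quantile, at level $1/(1+e^{-Z_I})$, of the corresponding hypergeometric law. The resulting $W$ is uniform on $\mathcal W$.

The hypergeometric law for $s+1$ lies stochastically between the law for $s$ and that law shifted by one. So raising $s$ by one, with the $Z$'s fixed, adds a unit to exactly one of the two parts. By induction the treated subset of any interval grows with its count. Raising $Z_I$ therefore only moves treatments from $I^-$ to $I^+$. For increasing $f$, the function $F(Z)=f(W)$ is thus non-decreasing in each $Z_I$.

Let $Z_{-I}$ denote the remaining variables and put $\mathrm{Inf}_I=E\operatorname{Var}(F\mid Z_{-I})$.

**Lemma 1.** *For every increasing $f$ and every $g\ge0$, $\ \sum_{g(I)=g}\mathrm{Inf}_I\le C\sqrt L\,2^{-g/2}$.*

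*Proof.* Put $b_t=E[f(W)(W_t-\frac12)]$. Exchanging coordinates $t$ and $t+1$ shows that $b_t\le b_{t+1}$. Also

$$\sum_tb_t^2=E\Big[f(W)\sum_tb_t(W_t-\tfrac12)\Big]\le\operatorname{Var}\Big(\sum_tb_tW_t\Big)^{1/2}\le\Big(\sum_tb_t^2\Big)^{1/2},$$

so $\sum_tb_t^2\le1$. Writing $\bar b$ for averages over intervals,

$$\kappa_I:=E\operatorname{Cov}(F,X_I\mid Z_{-I})=\frac{|I^-||I^+|}{|I|}\,(\bar b_{I^+}-\bar b_{I^-}).$$

*Influences are bounded by the $\kappa_I$.* Given $Z_{-I}$, the count $s$ of $I$ is fixed, and $F$ is either constant or equal to $\mathbb 1\{X_I>x\}$ for an integer $x$. In the second case the conditional covariance equals the conditional variance of $F$ times

$$E(X_I\mid X_I>x)-E(X_I\mid X_I\le x).$$

This gap is at least 1. It is also at least $1/(4\pi_*)$, where $\pi_*$ is the largest atom of $X_I$. Indeed, one side of $x+\frac12$ has probability at least $\frac12$. The conditional atoms on that side are at most $2\pi_*$, so its mean distance from $x+\frac12$ is at least $1/(4\pi_*)$.

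If $s/|I|\in[\frac14,\frac34]$, then $\pi_*\le C|I|^{-1/2}$. To see this, write a hypergeometric probability as a product of two binomial probabilities divided by a third, all with success probability $s/|I|$, and apply Stirling's formula. By Hoeffding's (1963) inequality for sampling without replacement, $s/|I|\notin[\frac14,\frac34]$ has probability at most $2e^{-|I|/8}$. Hence

$$\mathrm{Inf}_I\le\kappa_I,\qquad \mathrm{Inf}_I\le C\kappa_I|I|^{-1/2}+2e^{-|I|/8}. \tag{4}$$

*Summing over one depth.* Fix $g$, with $2^g\le N$ since otherwise the sum is empty. Let $\Sigma_d$ be the sum of $\kappa_I$ over nodes of depth $d$ with $g(I)=g$. We claim that there are $e_d\ge0$ with

$$\Sigma_d\le C\sqrt{\ell_d2^{-g}}\,e_d,\qquad\sum_de_d^2\le C. \tag{5}$$

For $g=0$ there are at most two nodes at each depth. We have $\kappa_I\le|I|^{1/2}\langle b,\chi_I\rangle$, where $\chi_I$ is the unit vector proportional to $\mathbb 1_{I^+}/|I^+|-\mathbb 1_{I^-}/|I^-|$. These vectors are orthonormal, so Bessel's inequality gives (5).

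For $g\ge1$, let $b^*(x)$ be the $\lceil x\rceil$th largest of the $|b_t|$, and zero for $x>N$. As $b$ is monotone, $|b_t|\le b^*(\min\{t,N+1-t\})$. Every $t$ in the nodes concerned has $\min\{t,N+1-t\}\ge x_d:=2^g\ell_d/4$. Since $\kappa_I\le(\ell_d/2)(b_{\max I}-b_{\min I})$, telescoping gives $\Sigma_d\le\ell_db^*(x_d)$. Take $e_d=\sqrt{x_d}\,b^*(x_d)$. Then $e_d^2\le2\int_{x_d/2}^{x_d}b^*(x)^2dx$, and these ranges of integration are disjoint. This proves (5).

*Summing over depths.* For $\ell_d\ge48L$, the second bound in (4) contributes at most $C2^{-g/2}\sum_de_d+2N^{-2}$, and $\sum_de_d\le C\sqrt L$ by Cauchy–Schwarz. For $\ell_d<48L$, the first bound contributes at most $C2^{-g/2}\sum_{\ell_d<48L}\sqrt{\ell_d}\le C2^{-g/2}\sqrt L$. ∎

We now construct $V_k$. Let $\mathcal E_{I,0}$ average over $Z_I$. For $j\ge1$, let $\mathcal E_{I,j}$ be conditional expectation given $Z_{-I}$ and $\lfloor2^{j-1}Z_I\rfloor$. Put $\Delta_{I,0}=\mathcal E_{I,0}$ and $\Delta_{I,j}=\mathcal E_{I,j}-\mathcal E_{I,j-1}$. Then $F$ is the orthogonal sum of the functions $F_{\mathbf j}=\prod_I\Delta_{I,j_I}F$ over multi-indices $\mathbf j=(j_I)$. For $j\ge1$,

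$$\|\Delta_{I,j}F\|^2\le\|F-\mathcal E_{I,j-1}F\|^2\le C2^{-j}\,\mathrm{Inf}_I. \tag{6}$$

For $j=1$ this is the definition of $\mathrm{Inf}_I$. For $j\ge2$, fix $Z_{-I}$. Then $F$ is a threshold function of $Z_I$, and it differs from $\mathcal E_{I,j-1}F$ only on the grid interval of length $2^{2-j}$ that contains the threshold. The logistic density at the threshold equals $\operatorname{Var}(F\mid Z_{-I})$, and its logarithm is 1-Lipschitz. This gives (6).

*Discarding indices of large weight.* Let $a$ be the largest integer, possibly negative, with $2^aL\le k$. Define

$$\omega(\mathbf j)=\sum_{I:\,j_I\ge1}(j_I+g(I)-a)_+,\qquad\mathcal J=\{\mathbf j:\omega(\mathbf j)\le k\}.$$

By (6) and Lemma 1,

$$\sum_{\mathbf j}\omega(\mathbf j)\|F_{\mathbf j}\|^2\le C\sqrt L\sum_{g\ge0,\,j\ge1}(j+g-a)_+2^{-j-g/2}\le C\sqrt L\sum_{i\ge1}(i-a)_+2^{-i/2}.$$

The last sum is at most $C2^{-a/2}$ if $a\ge0$, and at most $C(1+|a|)$ otherwise. Dividing by $k$ gives $\sum_{\mathbf j\notin\mathcal J}\|F_{\mathbf j}\|^2\le C\delta(k)$.

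*Counting the remaining indices.* With $|\mathbf j|=\sum_Ij_I$,

$$\sum_{\mathbf j\in\mathcal J}2^{|\mathbf j|}\le4^k\prod_I\Big(1+\sum_{j\ge1}2^j4^{-(j+g(I)-a)_+}\Big).$$

A factor with $g(I)=g$ equals $1+4^{a-g}$ if $g\ge a$, and is at most $3\cdot2^{a-g}$ if $g<a$. There are at most $6L2^g$ such factors, so the logarithm of the product is at most $CL2^a\le Ck$. Thus $\sum_{\mathcal J}2^{|\mathbf j|}\le e^{C_1k}$ for an absolute $C_1$.

*Truncating the logistic tails.* Let $\mathbf j\in\mathcal J$ have $s$ non-zero entries. Then $s\le|\mathbf j|\le2C_1k$ and $|F_{\mathbf j}|\le2^{|\mathbf j|}$. Let $\Omega_{\mathbf j}$ be the event $\sum_{j_I\ge1}|\lfloor Z_I\rfloor|\le C_2k$. Since $Ee^{|Z_I|/2}<\infty$, a large absolute $C_2$ gives $P(\Omega_{\mathbf j}^c)\le e^{-2(C_1+1)k}$. Consequently

$$\Big\|\sum_{\mathbf j\in\mathcal J}F_{\mathbf j}\mathbb 1_{\Omega_{\mathbf j}^c}\Big\|^2\le e^{-2k}\le C\delta(k).$$

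The function $F_{\mathbf j}\mathbb 1_{\Omega_{\mathbf j}}$ depends only on $(\lfloor2^{j_I-1}Z_I\rfloor)_{j_I\ge1}$. On $\Omega_{\mathbf j}$ this vector takes at most $2^{|\mathbf j|}2^{2s+C_2k}$ values. The indicators of these values, over all $\mathbf j\in\mathcal J$, span a space of dimension at most $e^{Ck}$. That space does not depend on $f$, and its squared distance from $F$ is at most $C\delta(k)$. Let $V_k$ be its image under $E(\,\cdot\mid W)$, which is a contraction that fixes $F$. ∎

### Proof of Proposition 3

The definition of $\delta(\cdot)$ gives $\delta\ge(\log K)^{-3/2}$ and $\delta(k)\le C\delta(\log K)$. By Propositions 1 and 2, $f_{\theta_j}$ is within squared distance $C\delta$ of its projection on the relabeled space $V_k$, whose dimension is at most $K^{1/4}$. There are at most $2/\delta$ intervals $\Theta_j$.

The sets $\{w:f_\theta(w)=1\}$ are nested, so Massart's inequality gives $P(\sup|\tilde p-p|>\delta)\le2e^{-2K'\delta^2}$. Given the first sample, each estimated coefficient is unbiased with variance at most $1/K'$. By Markov's inequality, all the $\tilde f_j$ are within squared distance $\delta$ of the projections, except with probability $2K^{1/4}/(K'\delta^2)$. The two exceptional probabilities sum to at most $CK^{-2/3}\le C\sqrt{\delta/K}$. As the error never exceeds 1, we may condition on first and second samples for which neither exception occurs.

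Let $B_j$ be the set of $w$ with $f_\theta(w)\ne h_j(w)$ for some $\theta\in\Theta_j$. The function $p$ varies by at most $3\delta$ on $\Theta_j$, so

$$P(B_j)\le3\delta+4\|\tilde f_j-f_{\theta_j}\|^2\le C\delta.$$

Let $U_j$ be $K'$ times the largest error on $\Theta_j$ before truncation. We symmetrize as in the proof of (1) by Luo et al. With independent fair signs $\varepsilon_i$ and $t>0$,

$$Ee^{tU_j}\le E\exp\Big(2t\sup_{\theta\in\Theta_j}\Big|\sum_{i:\,W^i\in B_j}\varepsilon_i\{f_\theta(W^i)-h_j(W^i)\}\Big|\Big).$$

Condition on the draws, and suppose that $M$ of them lie in $B_j$. By nesting, the supremum is at most $X+X'$, where $X$ is the largest absolute partial sum of $M$ signs and $X'$ is the absolute sum of at most $M$ signs. Lévy's inequality and $\cosh s\le e^{s^2/2}$ give $Ee^{sX},Ee^{sX'}\le4e^{s^2M/2}$. Hence the conditional expectation is at most $4e^{8t^2M}$.

Since $M$ is binomial with mean at most $CK\delta$, we obtain $Ee^{tU_j}\le4e^{Ct^2K\delta}$ for $t\le1$. Therefore

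$$E\max_jU_j\le t^{-1}\{\log(8/\delta)+Ct^2K\delta\}.$$

Take $t^2=\log(e/\delta)/(K\delta)$, which is at most 1 for large $K$, and divide by $K'$. ∎

### Proof of Theorem 1

For $K\ge N^\gamma$ we have $\delta\asymp L(\log K)^{-3/2}$ and $\log(e/\delta)\asymp\log\log K$. Proposition 3 gives the upper bound.

The lower bound needs two lemmas. The first uses Bakhvalov's (1959) method of averaging over inputs. The second builds a grid in which independent bits can be hidden. Hiding bits in the cells of a regular grid is standard for monotone functions on a cube (Papageorgiou, 1993; Kunsch, 2018). Here the grid must be adapted to all scales of the path.

**Lemma 2.** *Let $\Lambda_1,\dots,\Lambda_J\subset\mathcal W$ be disjoint sets of probability at least $\mu$, each partitioned into cells of probability at most $\xi$. Suppose each choice of bits $b=(b_B)$, one per cell $B$, gives a statistic in $\mathcal T$, with $D^{\rm obs}$ and $T^{\rm obs}$ free of $b$. Suppose also that:*

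*(i) the curve at $w$ depends on $b$ only through the bit of the cell containing $w$, if there is one;*

*(ii) for some $\theta_j$ and $p_j$ free of $b$, $\ p(\theta_j)=p_j+\sum_{B\subset\Lambda_j}P(B)b_B$.*

*Put $\beta=\sqrt{J\log(2J)/(64K)}$. If $\beta\le1/4$ and $\xi\le\mu\beta^2/(8J)$, then $e^{\rm ran}(N,K)\ge\mu\beta/16$.*

*Proof.* Draw $\sigma$ uniformly from $\{-1,1\}^J$. Given $\sigma$, draw independent bits, with mean $\frac12+\beta\sigma_j$ in $\Lambda_j$. Let $\mu_j=P(\Lambda_j)$. The conditional variance of $p(\theta_j)$ is at most $\xi\mu_j/4$. By Chebyshev's inequality, with probability at least $7/8$,

$$|p(\theta_j)-p_j-\mu_j(\tfrac12+\beta\sigma_j)|<\mu_j\beta/2\quad\text{for all }j.$$

Given any procedure, let $\hat\sigma_j$ be the sign of $\hat p(\theta_j)-p_j-\mu_j/2$. On the event above, a uniform error of at most $\mu\beta/2$ forces $\hat\sigma=\sigma$. It therefore suffices to show that $\pi:=P(\hat\sigma=\sigma)<3/4$.

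Let $P_\sigma$ be the law of the procedure's seed and answers, and let $\sigma^j$ be $\sigma$ with entry $j$ reversed. The Kullback–Leibler divergence between the two laws of a bit is at most $16\beta^2$. By (i) and the chain rule, $\mathrm{KL}(P_{\sigma^j}\|P_\sigma)$ is at most $16\beta^2$ times the expected number, under $\sigma^j$, of selected assignments in $\Lambda_j$. Its average over $\sigma$ and $j$ is thus at most $16\beta^2K/J=\frac14\log(2J)$.

The event $\{\hat\sigma=\sigma^j\}$ has average probability $\pi$ under $P_{\sigma^j}$, and at most $(1-\pi)/J$ under $P_\sigma$. If $\pi\ge3/4$, data processing and convexity make the average divergence at least $\frac34\log(4J)-\log2\ge\frac12\log(2J)$. This is a contradiction. ∎

**Lemma 3.** *Fix $\gamma\in(0,1/2)$, let $N$ be large, and let $K\le\exp(N^{1-\gamma})$. Put $\lambda=\log(NK)$. There are an integer $D\ge\lambda$ with $D\asymp\lambda$, and a map $Q:\mathcal W\to\mathbb Z^D$ given by a coordinatewise non-decreasing function of $(S_1,\dots,S_m)\in\mathbb Z^m$, such that:*

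*(a) $P(Q=q)\le2\cdot16^{-D}$ for every $q$;*

*(b) with probability at least $3/4$, $R=\sum_iQ_i$ lies in a fixed interval of at most $H$ integers, where $H\asymp\lambda^{3/2}/L$.*

*Proof.* Let $M=\lfloor\gamma L/4\rfloor$, $A=\lceil\lambda/M\rceil$ and $D=AM$. Starting at unit 1, lay down $A$ consecutive segments of length $256\cdot4^s$ for each of $s=0,\dots,M-1$ in turn. Their total length is $O(N^{1-\gamma/2})$, hence at most $m$. Let $t_i$ be the right end of the $i$th segment, and let $r_i=2^s$ if that segment has scale $s$. For offsets $o_i\in[0,1)$ define

$$Q_i=\lfloor S_{t_i}/r_i+o_i\rfloor.$$

Under $P_0$, given the earlier segments, the event $Q_i=q_i$ confines a $\mathrm{Bin}(256r_i^2,\frac12)$ variable to $r_i$ values. Its probability is at most $1/16$. With (3) this proves (a), for any offsets.

Let $R'=\sum_iS_{t_i}/r_i$. In this sum, a coordinate in a segment of scale $s$ has coefficient at most $2A2^{-s}$. So the variance of $R'$ under $P_0$ is at most $256A^3M$. If the offsets are independent and uniform, then given $W$ the rounding errors $Q_i-S_{t_i}/r_i$ are independent and centered, with variance at most $1/4$. By (3), some fixed offsets therefore satisfy

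$$E(R-E_0R')^2\le512A^3M+D/4\le513A^3M.$$

Chebyshev's inequality gives (b) with $H=100\sqrt{A^3M}$. ∎

We return to the theorem, where $\lambda\asymp\log K$. The sets $\{R=\rho\}\setminus\mathcal W_0$, for $\rho$ in the interval of Lemma 3, have total probability at least $1/2$. Since $\sum_{j\le H}j^{-3/4}\le4H^{1/4}$, there is a $J\le H$ for which the $J$ most probable of them each have probability at least

$$\mu=\tfrac18H^{-1/4}J^{-3/4}.$$

Take these as $\Lambda_1,\dots,\Lambda_J$, at levels $\rho_1,\dots,\rho_J$, and divide them into cells by the value of $Q$. Write $b_q$ for the bit of the cell with $Q=q$, and set $b_q=0$ for all other $q$.

Fix a strictly increasing $\psi:\mathbb Z\to(0,1)$ and use Example 1 with

$$G=\psi(R+1-b_Q).$$

This $G$ is non-decreasing for every choice of bits, because $q\le q'$ and $q\ne q'$ imply $\sum q'_i\ge\sum q_i+1$. Moreover, $G\le\psi(\rho)$ holds exactly when $R<\rho$, or when $R=\rho$ and $b_Q=1$. By (2), conditions (i) and (ii) of Lemma 2 hold with $\theta_j=\psi(\rho_j)$.

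We may take $\xi=2(NK)^{-2}$. Also $\mu\ge1/(8H)$ and $J\le H\le C(\log K)^{3/2}$. Both numerical conditions of Lemma 2 therefore hold for large $N$, and

$$e^{\rm ran}(N,K)^2\ge\frac{c\log(2J)}{K\sqrt{HJ}}\ge\frac{c\log(2H)}{KH}\asymp\frac{L\log\log K}{K(\log K)^{3/2}}.$$

The second inequality holds because $x^{-1/2}\log(2x)$ decreases for $x\ge4$ and lies between positive constants on $[1,4]$. ∎

### Proof of Theorem 2

Under the assumption of (b), $\delta(\log K)\to0$, so (b) follows from Proposition 3.

For (a), we extract nearly independent bits from the path and apply the random monotone function of Talagrand (1996). Belovs and Blais (2016) and Chen et al. (2017) used that function in lower bounds for testing monotonicity.

Let $d=\lfloor L/(16\log L)\rfloor$ and $q=2d^4+1$. Lay down consecutive segments of lengths $q,q^2,\dots,q^d$, with right ends $t_1<\dots<t_d\le2N^{1/4}$, and let $t_0=0$. Put $z_i=\mathbb 1\{S_{t_i}>t_i/2\}$. Under $P_0$, the majority bits of the segments are independent and fair. The bit $z_i$ differs from the $i$th of them with probability at most

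$$\big(1+E_0|2S_{t_{i-1}}-t_{i-1}|\big)q^{-i/2}\le3d^{-2}.$$

The first $t_d$ coordinates of $W$ are within total variation $t_d^2/N$ of fair bits, by comparing sampling with and without replacement. So the law of $z$ is within total variation $o(1)$ of the uniform law on $\{0,1\}^d$.

Let $\nu=\lfloor\sqrt d\rfloor$. Form $2^\nu$ independent *terms*, each the product of the $z_i$ over a uniformly chosen set of $\nu$ indices. At least three quarters of all $z$ have a proportion of ones within $d^{-1/2}$ of $\frac12$. For such $z$ and large $d$, a random term equals 1 with probability between $e^{-5}2^{-\nu}$ and $e^22^{-\nu}$. So exactly one term equals 1 with probability bounded below. We can therefore fix the terms so that this happens on a set of uniform measure at least an absolute $c_0>0$.

Divide that set into cells according to which term equals 1. Each cell has uniform measure at most $2^{-\nu}$. Discard the cells whose probability under $P$ exceeds twice their uniform measure. Their total probability is at most twice the total variation distance, hence $o(1)$. Remove $\mathcal W_0$ as well. What remains is a set $\Lambda_1$ of probability at least $c_0/2$, with cells of probability at most $2^{1-\nu}$.

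In Example 1, take

- $G=\psi(0)$ if no term equals 1;
- $G=\psi(1-b_i)$ if only term $i$ equals 1, with $b_i=0$ for discarded cells;
- $G=\psi(1)$ if at least two terms equal 1.

This $G$ is non-decreasing in $z$, hence in $(S_1,\dots,S_m)$. Lemma 2 applies with $J=1$ and $\theta_1=\psi(0)$ whenever $K\le c2^\nu$, and gives $e^{\rm ran}\ge c/\sqrt K$. Since $\nu\asymp\sqrt{L/\log L}$, part (a) follows. ∎

### Proof of Theorem 3

Fix an integer $A\ge L$ and put $\tau(t)=\lfloor\sqrt{t/A}\rfloor$. Call $w,w'\in\mathcal W$ *close* if

$$|S_t(w)-S_t(w')|\le\tau(\min\{t,N-t\})\quad\text{for all }t.$$

The upper bound rests on two lemmas.

**Lemma 4.** *Let $f$ be increasing. Let $f^+(w)$ and $f^-(w)$ be the maximum and minimum of $f$ over assignments close to $w$. Then $E(f^+-f^-)\le C\sqrt{L/A}$.*

*Proof.* Starting at the left end, fit as many consecutive blocks of lengths $A,2A,3A,\dots$ as possible into the first half. Place their mirror images in the second half. For $t\le n$, at least $\tau(t)$ blocks lie within the first $t$ positions.

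Given $W$, change a uniformly chosen 1 to 0 in every left block, and a uniformly chosen 0 to 1 in every right block. Say that the move fails if this is impossible in some block. On success, the result $W'$ satisfies $S_t(W')\le S_t(W)-\tau(\min\{t,N-t\})$ for all $t$. Hence $f(W')\ge f^+(W)$.

Counting preimages gives $P(\text{success},W'=w)=\Gamma_1(w)\Gamma_2(w)/|\mathcal W|$. Here $\Gamma_1$ is the product over left blocks of $(\ell-X)/(X+1)$, where $\ell$ is the length of the block and $X$ is its number of ones. The factor $\Gamma_2$ is the same product over right blocks, with $X$ counting zeros. For $X\sim\mathrm{Bin}(\ell,\frac12)$,

$$E_0\frac{\ell-X}{X+1}=1-2^{-\ell},\qquad E_0\Big(\frac{\ell-X}{X+1}\Big)^2=E_0\Big[\frac{\ell+1}X-1;\,X\ge1\Big]\le1+\frac{13}\ell.$$

The inequality uses $\frac1X\le\frac1{X+1}+\frac3{(X+1)(X+2)}$ for $X\ge1$. The expectations of these two terms are at most $\frac2{\ell+1}$ and $\frac{12}{(\ell+1)(\ell+2)}$.

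Over the blocks of one half, $\sum1/\ell\le2L/A\le2$. Independence under $P_0$ and (3) give $\|\Gamma_i-1\|^2\le CL/A$. By Cauchy–Schwarz, $\eta:=E|\Gamma_1\Gamma_2-1|\le C\sqrt{L/A}$. The move fails with probability $1-E\Gamma_1\Gamma_2\le\eta$, so $Ef^+\le Ef+2\eta$. Applying this to the increasing function $1-f(\mathbf 1-w)$ gives $Ef^-\ge Ef-2\eta$. ∎

**Lemma 5.** *Apart from a set of probability at most $4e^{-AL}$, $\mathcal W$ can be partitioned into at most $e^{CAL}$ cells of mutually close assignments.*

*Proof.* We encode the first half of the path. Put $X_t=2S_t-t$ for $t\le n$, and $X_t=X_n$ for $t>n$. Record the first $4A$ steps exactly.

For each $s\ge0$ with $A4^{s+1}<n$, divide $(A4^{s+1},A4^{s+2}]$ into $12A$ segments of length $4^s$. There are at most $12AL$ segments in all. Cut each segment into $\nu$ equal pieces, where $\nu$ is the smallest power of two such that, on every piece, $X$ stays within $2^s$ of its value at the start of that piece. Pieces of length one always qualify. Record $\nu$, and record the change of $\lfloor X/2^s\rfloor$ over each piece, which is $-1$, $0$ or $1$.

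The record determines $\lfloor X/2^s\rfloor$ at the start of every piece of scale $s$. For two paths with the same record, the values of $X_t$ on that piece differ by less than $3\cdot2^s$. Their values of $S_t$ then differ by less than $2^{s+1}\le\tau(t)$.

Under $P_0$, the $\nu$'s of different segments are independent. The maximal form of Hoeffding's inequality gives $P_0(\nu>j)\le2je^{-j/2}$ for every power of two $j$. So $E_0e^{\nu/8}\le C$, and $P_0(\sum\nu>C_3AL)\le e^{-AL}$ for an absolute $C_3$. At most $2^{4A}6^{C_3AL}$ records have $\sum\nu\le C_3AL$.

Encode the second half in the same way, reading from the right end. Let the cells be given by pairs of such records, and use (3) to bound the probability of the remainder. ∎

*Upper bound.* Choose one assignment $w_B$ in each cell $B$ of Lemma 5. For increasing $f$, both $Ef$ and $\sum_BP(B)f(w_B)$ lie between $Ef^--4e^{-AL}$ and $Ef^+$. By Lemma 4 they differ by at most $C\sqrt{L/A}$.

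Apply this rule to $f_\theta$, in the labeling of Proposition 1 with ties broken by index. The labeling can change only at the at most $n^2$ differences between an observed treated and an observed control outcome. So at most $2n^2+1$ labelings occur, and the total budget is at most $e^{C_4AL}$ for an absolute $C_4$.

Take $A=\lfloor\log K/(C_4L)\rfloor$. If $A\ge L$, the error is at most $CL/\sqrt{\log K}$. Otherwise $\log K\le CL^2$, and the trivial bound 1 suffices.

*Lower bound.* We use a pair of indistinguishable inputs, as Hinrichs et al. (2011) did on the cube. Take $Q,R,D,H$ from Lemma 3. Some window $(\rho-D,\rho]$ of integers satisfies

$$P(\rho-D<R\le\rho,\ W\notin\mathcal W_0)\ge\frac1{2\lceil H/D\rceil}\ge c\min\Big\{1,\frac L{\sqrt{\log K}}\Big\}. \tag{7}$$

Run a deterministic procedure on Example 1 with $G_0=\psi(\mathbb 1\{R>\rho\})$. Let $\mathcal Q$ be the set of values of $Q$ at those selected assignments that have $R\le\rho$. Define $G_1=\psi(0)$ if $R\le\rho-D$ or if $Q\le q$ for some $q\in\mathcal Q$, and $G_1=\psi(1)$ otherwise. Then $G_1$ is non-decreasing, $G_1\ge G_0$, and the two agree at every selected assignment. By (2), the procedure gives the same output for both.

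Inside the window, $G_1=G_0$ only if, for some $q\in\mathcal Q$, the vector $q-Q$ is non-negative with sum less than $D$. There are at most $\binom{2D}D\le4^D$ such integer vectors. By Lemma 3(a), this event has probability at most $2K4^{-D}\le2/N$.

The two $p$-value functions therefore differ at $\theta=\psi(0)$ by at least the right side of (7) minus $2/N$. The subtracted term is negligible because $\log K\le N$. On one of the two inputs, the error is at least half of this difference. ∎
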